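# The Price of Static Control in Jackson and Branching Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brázdil and Kiefer showed that a controlled branching queueing network can be stabilized by a static randomized scheduler whenever it can be stabilized at all. They asked whether non-static schedulers help to minimize the average queue size. We determine how much they help, in the worst case over all rates and routing probabilities. Suppose that the optimal average number of jobs is at most $L$, and let $L\to\infty$. Without branching, and with a fixed number $n\ge2$ of queues, the best static scheduler holds $\Theta(L^n/\log^{n-1}L)$ jobs in the worst case. If the number of queues is unrestricted, the worst case is $e^{\Theta(L)}$. With binary branching there is no bound in terms of $L$, even for a single queue. The exponential gap comes from controlled Jackson networks that run at load at least $1-\varepsilon$ with only $O(\log(1/\varepsilon))$ jobs in total on average. We show that this order is the least possible for such networks.

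## 1 Introduction

A scheduler for a queueing network decides what happens to a job when a server has finished with it. The simplest schedulers are *static*: they toss coins with fixed probabilities and never look at the queues. They need no communication between the servers, so one would like to know what is lost by using them.

Brázdil and Kiefer [4] proved that nothing is lost as far as stability is concerned. Their model, the *controlled branching network*, lets a scheduler choose the output distribution of each server, and lets one job create several others. If any scheduler makes such a network ergodic, then a static one does, and it can be read off from a linear program, the *traffic LP*. This scheduler also minimizes the largest utilization of a queue among all memoryless ergodic schedulers. We call this minimum the *load* of the network. The paper [4] ends by asking whether non-static schedulers can reduce the long-run average queue size.

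Some gain is to be expected. For $n$ identical parallel servers at load $1-\varepsilon$, random splitting keeps about $n/\varepsilon$ jobs in the system, and joining the shortest queue keeps about $1/\varepsilon$ as $\varepsilon\to0$. One might guess that $1/\varepsilon$ is always the right order, and that static schedulers lose only a factor depending on $n$. The following example explains informally why both guesses fail.

**Example 1 (rushing and repairing).** Jobs arrive at rate $1$ at a server that works at rate $1-1/r$. The server may also *rush* a job, which takes almost no time. With a tiny probability $p$, a rushed job needs repair at a second server, whose rate is $p(1/r+\varepsilon)$. A stable static scheduler must rush a fraction of the jobs between $1/r$ and $1/r+\varepsilon$. The first queue then has length of order at least $1/\varepsilon$.

Now let $\varepsilon\approx1/(r^2\log r)$, and rush only when the first queue exceeds a threshold of order $r\log r$. The first server is almost never idle, so nearly all spare capacity ends up at the second server. There it is a fraction of about $\varepsilon r$ of the capacity. Both queues have length $O(r\log r)$, which is roughly the square root of $1/\varepsilon$.

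Our main theorem (Theorem 3) determines how far this effect goes. Let $L$ bound the optimal average queue size. For networks with $n$ queues and no branching, we give upper and lower bounds on the worst-case cost of the best static scheduler that match up to a constant factor per queue, once $L/n$ exceeds an absolute constant. For fixed $n\ge 2$ this cost has order $L^n/\log^{n-1}L$, and the scheduler of [4] meets the upper bound. When $n$ is unrestricted, the cost is still bounded by a function of $L$ alone, but this function is exponential. With branching, there is no such function. All of these are worst-case statements. The networks that we construct depend on $L$ and have rates of very different magnitudes.

*Related work.* For routing to parallel servers, lower bounds of order $1/\varepsilon$ and the heavy-traffic optimality of joining the shortest queue are well known; see [7]. Anselmi and Gaujal [1] compare static routing to parallel queues with routing that remembers its decisions but cannot see the queues. For exponential services they bound the loss by a factor of two. Constant-factor guarantees for static policies are known for pricing a queue with a cutoff [3], for vehicle sharing networks [6], and for speed scaling in networks [11]. The objectives there include revenue or energy. We know of no earlier determination of the worst-case loss for the average queue size in general controlled Jackson or branching networks.

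Several of our ingredients are standard. We define workloads by linear programming duality, as in [8], and use exponential test functions in steady state, as in [9]. The fact that a logarithmic threshold keeps a server busy underlies the policy of Bell and Williams [2] and the logarithmic trade-offs between cost and delay in [12, 14]. The first server of Example 1 is an instance of such a trade-off. Our construction nests $n-1$ of them and makes them share their safety stocks. Tsitsiklis and Xu [13] obtain queues of length $O(\log(1/\varepsilon))$ by partial pooling. Their bound is *per server*, in the limit of infinitely many servers, whereas ours counts all jobs in a finite network.

## 2 Preliminaries

*Vectors.* For $x\in\mathbb N^n$ we write $\|x\|=\sum_i x_i$. The $i$th unit vector is $e^{(i)}$, and $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise.

*Networks.* We use the model of [4]. A *controlled branching network* $\mathcal N$ with branching factor $K$ has queues $1,\dots,n$. External arrivals occur at rate $\mu_0$, and each adds a random batch of at most $K$ jobs. The batch is nonempty with positive probability. Queue $i$ has a rate $\mu_i$ and a finite set $\Sigma_i$ of actions. While nonempty, it fires at rate $\mu_i$. A firing removes one of its jobs and adds a random batch of at most $K$ jobs to the network, with a distribution given by the current action of queue $i$. All rates and probabilities are rational. If $K=1$, we speak of a *controlled Jackson network*.

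Let $\alpha_j$ be the mean rate at which jobs enter queue $j$ from outside. Let $A_{\xi j}$ be the expected number of $j$-jobs produced by action $\xi$, and let $A_\xi=(A_{\xi1},\dots,A_{\xi n})$. We often describe an action by the rates of its outcomes. Then $\mu_i$ is an upper bound on the total rates of the actions of queue $i$, and the remaining rate goes to a self-loop that returns the job to queue $i$.

*Schedulers.* The network starts empty. Initially and after every transition, including self-loops, a scheduler $\Theta$ chooses $\sigma\in\Sigma_1\times\dots\times\Sigma_n$. It may use the history and randomization. It is *memoryless* if it uses only the current state, and *static* if it always uses the same distribution. For a function $g\ge0$ of the state $x(t)\in\mathbb N^n$, put
$$\operatorname{avg}_\Theta(g):=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,g(x(s))\,ds .$$
The *average queue size* is $\operatorname{avg}_\Theta(\|x\|)$. Its infimum over all schedulers is $\mathrm{OPT}(\mathcal N)$, and its infimum over static schedulers is $\mathrm{STAT}(\mathcal N)$.

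*Traffic equations.* For nonnegative variables $\lambda_\xi$, write $\lambda_i:=\sum_{\xi\in\Sigma_i}\lambda_\xi$. The *traffic equations* are
$$\lambda_j=\alpha_j+\sum_\xi\lambda_\xi A_{\xi j}\qquad(1\le j\le n).\tag{1}$$
Given capacities $\kappa_i\ge0$, the program $\mathrm{LP}(\kappa)$ minimizes $\delta$ subject to (1) and $\lambda_i\le\delta\kappa_i$ for all $i$. The traffic LP of [4] is $\mathrm{LP}(\mu)$, and we denote its value by $\operatorname{load}(\mathcal N)$. A solution of (1) *induces* the static scheduler that chooses $\xi\in\Sigma_i$ with probability $\lambda_\xi/\lambda_i$, and chooses arbitrarily if $\lambda_i=0$.

Fix a static scheduler, and let $A$ be the matrix whose $i$th row is the corresponding average of the $A_\xi$ with $\xi\in\Sigma_i$. Its *throughputs* $\lambda=\sum_{k\ge0}\alpha A^k$ are the least nonnegative solution of $\lambda=\alpha+\lambda A$. In particular, the throughputs of an induced scheduler are at most the numbers $\lambda_i$ that induced it. We use two known results.

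- **(J)** [10, 5] If $K=1$, the average queue size is $\sum_i\lambda_i/(\mu_i-\lambda_i)$ when $\lambda_i<\mu_i$ for all $i$, and is infinite otherwise.
- **(BK)** [4] For any $K$, if $\lambda_i<\mu_i$ for all $i$, then the network is ergodic, its stationary distribution has finite moments of all orders, and queue $i$ is nonempty with stationary probability $\lambda_i/\mu_i$.

*Drift.* Let $\mathcal Gf(x)$ be the sum, over the transitions from $x$ under the current actions, of the rate times the change of $f$. Rates and jumps are bounded. So for every $f$ of polynomial growth we have Dynkin's formula
$$\mathbb E f(x(t))=f(0)+\int_0^t\mathbb E\,\mathcal Gf(x(s))\,ds.$$
For nonnegative functions $U,g,g'$ of polynomial growth, it gives
$$\mathcal GU\le g'-g\quad\Longrightarrow\quad\operatorname{avg}_\Theta(g)\le\operatorname{avg}_\Theta(g').\tag{2}$$
The following standard lemma lets us treat an arbitrary scheduler as if it were in steady state. Its proof is in Appendix A.1.

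**Lemma 2.** *Suppose that $\operatorname{avg}_\Theta(\|x\|)\le L<\infty$. Then there is a probability distribution on pairs $(x,\sigma)$ under which $\mathbb E\|x\|\le L$ and $\mathbb E\,\mathcal Gf(x)=0$ for all bounded $f$. Moreover, the numbers $\lambda_\xi:=\mu_i\Pr(x_i>0,\ \sigma_i=\xi)$, for $\xi\in\Sigma_i$, solve (1).*

## 3 Results

Define the *price of static control* by
$$P_n(L):=\sup\{\mathrm{STAT}(\mathcal N)\mid\mathcal N\text{ is a controlled Jackson network with at most $n$ queues and }\mathrm{OPT}(\mathcal N)\le L\}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *If $n\ge2$ and $\ell:=L/n\ge C$, then*
$$L\left(\frac{c\,\ell}{\ln\ell}\right)^{n-1}\le P_n(L)\le L\left(\frac{C\,\ell}{\ln\ell}\right)^{n-1}.$$
2. *If $2C\le L\le Cn$, then $e^{cL}\le P_n(L)\le e^{7L}$. The upper bound holds for all $n$ and all $L\ge3$.*
3. *For every $L>0$, the value $\mathrm{STAT}$ takes arbitrarily large finite values on networks with one queue, branching factor $2$ and $\mathrm{OPT}\le L$. For $L\ge4$, the same holds for networks with two queues and branching factor $2$ in which one queue has two actions and the other has one.*

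The lower bounds in parts 1 and 2 need only two actions per queue and a deterministic memoryless ergodic scheduler. The proofs also determine how few jobs a heavily loaded network can hold.

**Corollary 4.** *Consider the infimum of $\mathrm{OPT}$ over controlled Jackson networks with load at least $1-\varepsilon$, as $\varepsilon\to0$. With at most $n$ queues, for fixed $n\ge2$, it is $\Theta\big(\varepsilon^{-1/n}\log^{1-1/n}(1/\varepsilon)\big)$. With any number of queues, it is $\Theta(\log(1/\varepsilon))$.*

The plan is as follows. In Section 3.1 we show that a small average queue size forces slack in the traffic LP (Proposition 5). This gives the upper bounds. In Section 3.2 we construct networks with almost no slack and few jobs (Proposition 8), and deduce parts 1 and 2 and the corollary. Section 3.3 proves part 3.

### 3.1 Upper bounds for controlled Jackson networks

It is shown in [4] that an ergodic scheduler forces $\operatorname{load}(\mathcal N)<1$. We prove a quantitative version.

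**Proposition 5.** *Let $\mathcal N$ be a controlled Jackson network with at most $n$ queues and $\mathrm{OPT}(\mathcal N)\le L<\infty$. Then $\operatorname{load}(\mathcal N)<1$, and the following hold.*

1. *We have $1/(1-\operatorname{load}(\mathcal N))\le e^{1+6L}$ and $\mathrm{STAT}(\mathcal N)\le2Le^{1+6L}$.*
2. *If $\ell:=L/n\ge2$, then $1/(1-\operatorname{load}(\mathcal N))\le20L\,(39\ell/\ln\ell)^{n-1}$. A scheduler induced by an optimal solution of the traffic LP has average queue size at most $n$ times this bound.*

The bounds are continuous in $L$, so we may assume that some scheduler has average queue size at most $L$. Take the distribution and the numbers $\lambda_\xi$ from Lemma 2. Put $\rho_i:=\lambda_i/\mu_i=\Pr(x_i>0)$, so that $\sum_i\rho_i\le L$. Call queue $i$ *heavy* if $\rho_i>1/2$, and *light* otherwise. The number $h$ of heavy queues is at most $\min\{n,2L\}$.

To obtain a bound independent of $n$, we reduce the capacities of the light queues. Let $\kappa_i:=\min\{\mu_i,2\lambda_i\}$. The numbers $\lambda_\xi$ are feasible for $\mathrm{LP}(\kappa)$ with $\delta=1$. So the value of this program is $1-\varepsilon$ for some $\varepsilon\in[0,1)$, and $\operatorname{load}(\mathcal N)\le1-\varepsilon$.

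By duality there are vectors $y\ge0$ and $w$ such that
$$\sum_i\kappa_iy_i=1,\qquad\alpha\cdot w=1-\varepsilon,\qquad z_\xi:=y_i+A_\xi\cdot w-w_i\ge0\quad\text{for all $i$ and $\xi\in\Sigma_i$}.$$
Replacing $w$ by its positive part preserves the constraints and does not decrease the dual objective $\alpha\cdot w$. So we may take $w\ge0$. We think of $w_i$ as the work contained in an $i$-job, and of $s_i:=\kappa_iy_i$ as the *share* of queue $i$ in the total capacity $\sum_is_i=1$.

Multiplying (1) by $w_j$ and summing gives $\alpha\cdot w=\sum_i\lambda_iy_i-\sum_\xi\lambda_\xi z_\xi$. Hence
$$\varepsilon=\sum_{i\text{ heavy}}s_i(1-\rho_i)+\frac12\sum_{i\text{ light}}s_i+\sum_\xi\lambda_\xi z_\xi .\tag{3}$$
All terms are nonnegative, so the light queues have total share at most $2\varepsilon$. Number the heavy queues $1,\dots,h$ so that $w_1\ge\dots\ge w_h$. The key step is to show that their shares cannot grow too fast.

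**Lemma 6.** *For $1\le k\le h$ and $0<\eta\le1/2$, we have*
$$\eta\,s_k\le s_1+\dots+s_{k-1}+2\varepsilon+2\varepsilon e^{2\eta L}.$$

*Proof.* If $w_k=0$, then $z_\xi\ge y_k$ for all $\xi\in\Sigma_k$. So (3) gives $s_k/2\le\lambda_ky_k\le\varepsilon$, and we are done.

Let $w_k>0$, and define
$$v_i:=\min\{w_i,w_k\},\qquad u_i:=\eta v_i/w_k,\qquad f(x):=\prod_i(1-u_i)^{x_i}.$$
Since $K=1$, a firing of $\xi\in\Sigma_i$ multiplies $f$ in expectation by $(1-A_\xi\cdot u)/(1-u_i)$. After division by $-\eta/w_k$, the equation $\mathbb E\,\mathcal Gf=0$ therefore reads
$$0=\mathbb E\left[f(x)\left(\alpha\cdot v+\sum_{i:\,x_i>0}\mu_i\,\frac{A_{\sigma_i}\cdot v-v_i}{1-u_i}\right)\right].$$

We have $\alpha\cdot v\le1$. Let $\xi\in\Sigma_i$. If $w_i\le w_k$, then $A_\xi\cdot v-v_i\le A_\xi\cdot w-w_i=z_\xi-y_i$. If $w_i>w_k$, then $A_\xi\cdot v-v_i\le0$. In both cases,
$$A_\xi\cdot v-v_i\le z_\xi-y_i\,[k\le i\le h].$$
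Since $f\le1$, we have $\mathbb E(f\cdot[x_i>0])\ge\mathbb Ef-(1-\rho_i)$. Also $1\le1/(1-u_i)\le2$ for all $i$, and $1/(1-u_k)\ge1+\eta$. Thus
$$\begin{aligned}
0&\le\mathbb Ef+2\sum_\xi\lambda_\xi z_\xi-\sum_{i=k}^h\frac{s_i}{1-u_i}\big(\mathbb Ef-(1-\rho_i)\big)\\
&\le\Big(1-\sum_{i=k}^hs_i-\eta s_k\Big)\mathbb Ef+2\varepsilon&&\text{by (3)}\\
&\le\big(s_1+\dots+s_{k-1}+2\varepsilon-\eta s_k\big)\mathbb Ef+2\varepsilon&&\text{by the bound on the light shares.}
\end{aligned}$$
Jensen's inequality gives $\mathbb Ef\ge\mathbb E(1-\eta)^{\|x\|}\ge(1-\eta)^L\ge e^{-2\eta L}$, and the lemma follows. ∎

If $\varepsilon$ were $0$, then Lemma 6 would show inductively that all shares vanish. Hence $\varepsilon>0$. Put
$$R_k:=e+(s_1+\dots+s_k)/\varepsilon,$$
so that $R_0=e$ and $R_h\ge1/\varepsilon$. Lemma 6 with $\eta=\min\{1/2,\ \ln R_{k-1}/(2L)\}$ gives $\eta s_k/\varepsilon\le3R_{k-1}$. Therefore
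$$R_k\le7R_{k-1}\max\{1,\ L/\ln R_{k-1}\}.\tag{4}$$
We solve this recurrence in Appendix A.2.

**Lemma 7.** *We have $R_h\le e^{1+6L}$. If $\ell=L/n\ge2$, then also $R_h\le20L(39\ell/\ln\ell)^{n-1}$.*

This proves both bounds on $1/(1-\operatorname{load}(\mathcal N))$. An optimal solution of $\mathrm{LP}(\kappa)$ induces a scheduler under which queue $i$ has utilization at most $\min\{1-\varepsilon,2\rho_i\}$. By (J), its average queue size is at most $\sum_i2\rho_i/\varepsilon\le2L/\varepsilon$. Similarly, an optimal solution of the traffic LP induces a scheduler with average queue size at most $n/(1-\operatorname{load}(\mathcal N))$. Proposition 5 follows.

### 3.2 Lower bounds for controlled Jackson networks

**Proposition 8.** *Let $n\ge2$ and $r\ge1000$ be integers. Put $T:=\lceil80r\ln r\rceil$ and $\varepsilon:=1/(Tr^{n-1})$. There is a controlled Jackson network $\mathcal N$ with $n$ queues and at most two actions per queue such that:*

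1. *$\operatorname{load}(\mathcal N)\ge1-\varepsilon$ and $\mathrm{STAT}(\mathcal N)\ge Tr^{n-1}/2$;*
2. *some deterministic memoryless ergodic scheduler has average queue size at most $6nT$.*

*The network.* Let $m:=n-1$ and $B:=2r$. Two large integers $\Gamma$ and $M$ will be chosen later. Define weights and shares by
$$w_k:=B^k-1\quad(0\le k\le m),\qquad w_n:=M,$$
$$s_k:=(r-1)r^{-k}\quad(1\le k\le m),\qquad s_n:=r^{-m}+\varepsilon .$$
Thus $s_1+\dots+s_j=1-r^{-j}$ for $j\le m$, and all $n$ shares sum to $1+\varepsilon$. A job that moves to "queue $0$" leaves the network. There are three kinds of moves.

- *Arrivals.* Jobs enter queue $1$ at rate $1/w_1$.
- *Services.* A nonempty queue $k\le m$ sends a job to queue $k-1$ at rate $s_k/(w_k-w_{k-1})$. If queue $n$ is nonempty, it sends a job out of the network at rate $s_n/M$.
- *Gambles.* Each queue $k\le m$ has the actions *wait* and *gamble*. Services occur under both. Under *gamble*, a nonempty queue $k$ also releases a job at rate $\Gamma$. The job goes to queue $k+1$ with probability
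$$p_k:=\frac{w_k-w_{k-1}}{w_{k+1}-w_{k-1}},$$
and to queue $k-1$ otherwise.

We have $p_k=p:=1/(B+1)$ for $k<m$, and $p_m\le w_m/M$ for $M>w_m$. For $n=2$ this is Example 1, up to the unit of time.

A gamble preserves the expected weight of a job. So under all actions, the workload $W(x):=\sum_{k=1}^nw_kx_k$ satisfies
$$\mathcal GW=1-\sum_{k=1}^ns_k[x_k>0]=-\varepsilon+\sum_{k=1}^ns_k[x_k=0].\tag{5}$$

*Static schedulers.* We have $\alpha\cdot w=1$, and $\mu_k(w_k-A_\xi\cdot w)=s_k$ for every $\xi\in\Sigma_k$. Hence every solution of (1) satisfies $\sum_ks_k\rho_k=1$, where $\rho_k=\lambda_k/\mu_k$. It follows that $\operatorname{load}(\mathcal N)\ge1/(1+\varepsilon)\ge1-\varepsilon$.

By (J), a static scheduler with finite average queue size has $\rho_k<1$ for all $k$. Then $s_1(1-\rho_1)\le\sum_ks_k(1-\rho_k)=\varepsilon$. So its average queue size is at least
$$\frac{\rho_1}{1-\rho_1}\ge\frac{s_1}\varepsilon-1\ge\frac1{2\varepsilon}.$$
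This proves part 1 of Proposition 8.

*An adaptive scheduler.* By (5), queue $k$ may be empty for at most a fraction $\varepsilon/s_k$ of the time. Guarding each queue with its own threshold, as in Example 1, suggests about $(n-k)T$ jobs in queue $k$. The total would be quadratic in $n$, which is too much for part 2 of Theorem 3. We therefore let the higher queues act as a common reserve: when a queue runs empty, the queue above it gambles.

Call queue $m$ *overfull* if $x_m>mT$. Call a queue $k<m$ *overfull* if $x_k>T+\frac23x_{k+1}$. The scheduler $\Theta$ acts as follows.

1. If some queue is overfull, the least such queue gambles.
2. Otherwise, if $x_{k-1}=0<x_k$ for some $k\in\{2,\dots,m\}$, the least such queue $k$ gambles.
3. Otherwise no queue gambles, and we call the state *calm*.

All other queues wait. Let $N(x):=x_1+\dots+x_m$. If no queue is overfull, summing the $m$ inequalities gives $N\le2mT+\frac23N$. In particular,
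$$N(x)\le6mT\qquad\text{in every calm state.}\tag{6}$$

The main task is to show that $\Theta$ keeps the first $m$ queues busy. We construct a Lyapunov function whose negative drift pays for their idle terms in (5). Let $\eta:=1/(8r)$ and $b:=\varepsilon/4$. For $1\le j\le m$ and $0\le i\le m$, put
$$u^{(j)}_i:=\begin{cases}\eta\,w_i/w_j&\text{if }i<j,\\ \eta+\eta^2&\text{if }i=j,\\ \eta/2&\text{if }i>j,\end{cases}\qquad\quad g_j(x):=16^{m-j}\,\frac{2w_m}{\eta}\prod_{i=1}^m\big(1-u_i^{(j)}\big)^{x_i},$$
and define
$$V(x):=\sum_{j=1}^mg_j(x)+b\sum_{k=1}^mk\,x_k .$$
Intuitively, $g_j$ measures the danger that queue $j$ runs dry. Jobs in higher queues count half, which rewards lending them to queue $j$. The extra $\eta^2$ rewards promoting jobs from an overfull queue $j-1$.

The function $V$ does not depend on $\Gamma$ or $M$, and each $g_j$ is bounded. So there is a bound $J$, independent of $\Gamma$ and $M$, on the change of $V$ in one move. Let $\mathcal G_0$ be the part of $\mathcal G$ due to arrivals and services.

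**Lemma 9.**

1. *In every state, $\mathcal G_0V\le b$. In calm states, $\mathcal G_0V\le b-\sum_{j=1}^ms_j[x_j=0]$.*
2. *Let $M\ge8Jw_m/b$. In every state that is not calm, the gamble chosen by $\Theta$ changes $V$ by at most $-b/2$ in expectation.*

We prove Lemma 9 in Appendix A.3. From now on let $M\ge8Jw_m/b$ and $\Gamma\ge2/b$. Then $\mathcal GV\le b-\sum_{j\le m}s_j[x_j=0]$ in all states, calm or not. Together with (5), this gives
$$\mathcal G(W+V)\le-\varepsilon/2+s_n[x_n=0].\tag{7}$$
Thus $W+V$ drifts downwards whenever the last queue is busy. That queue has the tiny share $s_n$, and its relative slack is of order $\varepsilon/s_n=1/(T+1)$. In Appendix A.4 we turn (6) and (7) into bounds on averages.

**Lemma 10.** *If first $\Gamma$ and then $M$ is chosen large enough, then $\operatorname{avg}_\Theta(N)\le6mT+1$ and $\operatorname{avg}_\Theta(x_n)\le2T+3$.*

Hence the average queue size under $\Theta$ is at most $6mT+2T+4\le6nT$. Services lead from every state to $0$, so the Markov chain on the reachable states is irreducible. As its average queue size is finite, it is positive recurrent. This completes the proof of Proposition 8.

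*Proof of Theorem 3, parts 1 and 2.* The upper bounds follow from Proposition 5, because $20n\le40^{n-1}$ for $n\ge2$, and $2eL\le e^L$ for $L\ge3$.

For the lower bound in part 1, let $r:=\lfloor\ell/(500\ln\ell)\rfloor$. If $C$ is large enough, then $r\ge1000$, $r\ge\ell/(1000\ln\ell)$ and $\ln r\ge\frac12\ln\ell$. It follows that $\ell/25\le T\le\ell/6$. Proposition 8 gives a network with $\mathrm{OPT}\le L$ and
$$\mathrm{STAT}\ge\frac{L}{50n}\,r^{n-1}\ge L\,(r/100)^{n-1}.$$

For the lower bound in part 2, let $r:=1000$ and take $C\ge6T$. Apply Proposition 8 with $n':=\lfloor L/C\rfloor$ queues, where $2\le n'\le n$. Then $\mathrm{OPT}\le L$ and $\mathrm{STAT}\ge e^{n'}\ge e^{L/(2C)}$. ∎

*Proof of Corollary 4.* For fixed $n$, Proposition 5 with $L=\max\{\mathrm{OPT},2n\}$ gives $1/\varepsilon=O(L^n/\log^{n-1}L)$. For arbitrary $n$, it gives $1/\varepsilon\le e^{1+6\,\mathrm{OPT}}$. These are the lower bounds.

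For the upper bound with fixed $n$, apply Proposition 8 with the least $r\ge1000$ such that $Tr^{n-1}\ge1/\varepsilon$. Then $r^n\ln r=\Theta(1/\varepsilon)$, and $T=\Theta(r\ln r)$ has the stated order. For unrestricted $n$, take $r=1000$ and $n=\lceil\ln(1/\varepsilon)\rceil+1$. ∎

### 3.3 Controlled branching networks

By (J), the average queue size of a static Jackson network is determined by its utilizations. With branching, an action can clear work quickly on average and still cause large fluctuations. An adaptive scheduler can save such an action for the rare occasions when it is needed. The next two propositions use this to prove part 3 of Theorem 3.

We say that an action has *death rate* $a$ and *birth rate* $a'$ if it removes a job at rate $a$, and replaces a job by two jobs in the same queue at rate $a'$.

**Proposition 11.** *For every integer $S\ge2$ there is a network with one queue, $S^2$ actions and branching factor $2$ such that $\mathrm{OPT}\le128/S$ and $S\le\mathrm{STAT}<\infty$.*

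*Proof.* Single jobs arrive at rate $1$. Let $m:=S^2$, and for $1\le j\le m$ put
$$\theta_j:=m-j+1,\qquad t_j:=\theta_j2^j,\qquad d_j:=t_j/S,\qquad a_j:=t_j^2/S=Sd_j^2 .$$
Action $j$ has death rate $a_j$ and birth rate $a_j-d_j$. The $t_j$ are nondecreasing, so $t_j\ge2m$ and $d_j\ge2$.

A static scheduler yields averaged parameters $a$ and $d\ge2$, with $a\ge Sd^2$ by convexity. The resulting birth-death chain has a stationary distribution with $\pi(1)=\pi(0)/a$ and $\pi(x+1)=\pi(x)(1-(d-1)/a)$ for $x\ge1$. Its mean is $a/(d(d-1))\ge S$.

Now split the positive integers into consecutive blocks $I_1,\dots,I_m$, where $|I_j|=4\cdot2^j$ for $j<m$ and $I_m$ is infinite. Use action $j$ on $I_j$. Let $\pi$ be the stationary distribution of this chain, and put $\varphi(x):=a_j\pi(x)$ for $x\in I_j$. Detailed balance gives $\varphi(1)=\pi(0)\le1$ and
$$\varphi(x+1)=\varphi(x)\Big(1-\frac{d_j-1}{a_j}\Big)\le\varphi(x)\Big(1-\frac1{2t_j}\Big)\qquad(x\in I_j).$$
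So across a block $I_j$ with $j<m$, the value of $\varphi$ is multiplied by at most $e^{-2/\theta_j}\le(\theta_j/(\theta_j+1))^2$. These factors telescope. For $x\in I_j$ we obtain
$$\varphi(x)\le\Big(\frac{\theta_j+1}{m+1}\Big)^2\le\frac{4\theta_j^2}{m^2},\qquad\text{and hence}\qquad\pi(x)\le\frac{4S}{m^24^j}.$$

For $j<m$, all elements of $I_j$ are at most $8\cdot2^j$. So this block contributes at most $128S/m^2$ to the mean. The last block starts at or below $4\cdot2^m$, and on it $\pi$ decays with ratio at most $q:=1-2^{-m-1}$. It contributes at most
$$\frac{4S}{m^24^m}\sum_{i\ge0}(4\cdot2^m+i)\,q^i\le\frac{48S}{m^2}.$$
The mean is therefore at most $128S/m=128/S$. ∎

With a second queue, one binary choice is enough. The next network has description size $O(\log S)$, so its gap is exponential in its size.

**Proposition 12.** *For every integer $S\ge8$ there is a network with two queues and branching factor $2$, in which queue $1$ has two actions and queue $2$ has one, such that $\mathrm{OPT}\le4$ and $S/60\le\mathrm{STAT}<\infty$.*

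*Proof.* Jobs arrive at queue $1$ at rate $1$, and at queue $2$ at rate $S^{-3}$. While queue $2$ is nonempty, it removes a job at rate $S^{-2}$, and at rate $4$ it replaces a job by one $2$-job and one $1$-job. So $x_2$ is an M/M/1 queue that is busy with probability $1/S$ and has mean $1/(S-1)$. Queue $1$ has a *slow* action with death rate $2$ and no births, and a *fast* action with death rate $S+6$ and birth rate $S$.

Use the fast action exactly when $x_2>0$. Then $x_1$ has drift $-1$ whenever it is positive, and
$$\mathcal G(x_1^2)\le-2x_1+3+(2S+8)[x_2>0].$$
By (2), the average of $x_1$ is at most $3$. Hence $\mathrm{OPT}\le4$.

Now let a static scheduler use the fast action with probability $q$. The death rate of queue $1$ exceeds its birth rate by $d=2+4q\in[2,6]$. The traffic equations give utilizations $\rho_2=1/S$ and $\rho_1=(1+4/S)/d\in[1/6,3/4]$. By (BK) there is a stationary distribution with all moments finite. Under it, $\mathbb E\,\mathcal Gf=0$ for every $f$ of polynomial growth.

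If $q\ge1/2$, then $\mathcal G(x_1^2)\ge-10x_1+S[x_1>0]$, and so $\mathbb Ex_1\ge S/60$. If $q<1/2$, then $x_1$ has drift at least $5-d\ge1$ while $x_2>0$. Therefore
$$\mathcal G\big(x_1[x_2>0]\big)\ge[x_2>0]-x_1/S^2,$$
and so $\mathbb Ex_1\ge S$. ∎

## 4 Conclusions

Static schedulers suffice for stability [4], and we have determined how much of this survives for the average queue size. In controlled Jackson networks, the best static scheduler is bounded by a function of the optimum $L$. In the worst case this function has order $L^n/\log^{n-1}L$ for a fixed number $n\ge2$ of queues, and it is exponential for an unrestricted number. Once jobs can branch, no such function exists.

We have not determined the constant in the exponent of $e^{\Theta(L)}$. Our proof of Lemma 6 also uses $K=1$. Do the lower bounds of Corollary 4 remain true for networks with a bounded branching factor?

## A Proofs

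### A.1 Proof of Lemma 2

Let $\pi_t(x,\sigma)$ be the expected fraction of the interval $[0,t]$ during which the state is $x$ and the actions are $\sigma$. The means of $\|x\|$ under $\pi_t$ have limit superior at most $L$. By Markov's inequality, the $\pi_t$ are tight as $t\to\infty$. So along some sequence of times they converge pointwise, and hence in total variation, to a probability distribution. Fatou's lemma gives $\mathbb E\|x\|\le L$ under this limit.

If $f$ is bounded, then so is $\mathcal Gf$. Dividing Dynkin's formula by $t$ and passing to the limit gives $\mathbb E\,\mathcal Gf=0$.

Finally, take $f_k(x)=\min\{x_j,k\}$. The functions $\mathcal Gf_k$ are uniformly bounded and converge pointwise to $\mathcal Gx_j$. Hence $\mathbb E\,\mathcal Gx_j=0$, which is the $j$th equation of (1). ∎

### A.2 Proof of Lemma 7

If $h=0$, then $R_h=e$ and both bounds hold. Let $h\ge1$. For $\tau>0$, define an increasing sequence by
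$$Q_1:=7e\max\{1,L\},\qquad Q_{k+1}:=7Q_k\max\{1,\ L/(k\tau)\}.$$
The map $R\mapsto7R\max\{1,L/\ln R\}$ is increasing on $[e,\infty)$. So if $Q_k\ge e^{k\tau}$ for all $k\le n$, then (4) and induction give $R_k\le Q_k$ for $1\le k\le h$.

For the first bound take $\tau=1$. The condition holds because $Q_k\ge7^k$. We have
$$\prod_{k\ge1}\max\{1,L/k\}=\frac{L^{\lfloor L\rfloor}}{\lfloor L\rfloor!}\le e^L.$$
Since $h\le2L$ and $\max\{1,L\}\le e^L$, we get $Q_h\le e\cdot7^{2L}e^{2L}\le e^{1+6L}$.

For the second bound take $\tau=\frac12\ln\ell$. For $k\le n$ we have $L/(k\tau)\ge e^{2\tau}/\tau\ge e^\tau$, and also $Q_1\ge e^\tau$. So the condition holds again. Using $n^{n-1}/(n-1)!\le e^{n-1}$, we obtain
$$R_h\le Q_n=7eL\,\frac{(7n\ell/\tau)^{n-1}}{(n-1)!}\le7eL\left(\frac{14e\,\ell}{\ln\ell}\right)^{n-1}\le20L\left(\frac{39\ell}{\ln\ell}\right)^{n-1}.\qquad∎$$

### A.3 Proof of Lemma 9

We use $w_i/w_j\le B^{i-j}$ for $i\le j$, and $\eta T\ge10\ln r$. We also use the following inequalities, which hold for $r\ge1000$:
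$$\frac{3T\eta}{B-1}\le\frac12,\qquad128\,T\le r^8,\qquad32r^{-9}\le\frac{p\eta}2,\tag{8}$$
$$\frac{1-\eta-\eta^2}{1-\eta/B}\le e^{-0.9\eta},\qquad\frac{1-\eta/2}{1-\eta-\eta^2}\le e^{0.6\eta}.\tag{9}$$
The proof rests on three claims.

**Claim 1.** *In every state, $\mathcal G_0g_j\le-\dfrac\eta{w_j}\,s_j\,[x_j=0]\,g_j$.*

*Proof.* Write $u=u^{(j)}$. An arrival changes $g_j$ by $-u_1g_j$. A service at queue $i\le m$ changes it by $g_j\,(u_i-u_{i-1})/(1-u_i)$. Since $u_1/w_1\ge\eta/w_j$, we have
$$\mathcal G_0g_j\le-\frac\eta{w_j}\,g_j\Big(1-\sum_{i\le m:\ x_i>0}s_i\beta_i\Big),\qquad\text{where }\ \beta_i:=\frac{w_j}\eta\cdot\frac{u_i-u_{i-1}}{(w_i-w_{i-1})(1-u_i)}.$$
For $i>j$ we have $\beta_i\le0$. For $i<j$ we have $\beta_i=1/(1-u_i)$, with $u_i\le\eta B^{i-j}$. Finally,
$$1\le\beta_j=\frac{1+\eta w_j/(w_j-w_{j-1})}{1-\eta-\eta^2}\le\frac{1+2\eta}{1-\eta-\eta^2}\le1+4\eta.$$
So $1\le\beta_i\le1+4\eta B^{i-j}$ for all $i\le j$. As $s_i\le r^{1-i}$ and $B=2r$,
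$$\sum_{i\le j}s_i\beta_i\le1-r^{-j}+4\eta\,r^{1-j}\sum_{i\le j}2^{i-j}\le1-r^{-j}+8\eta\,r^{1-j}=1.$$
Hence $1-\sum_{i\le m:\,x_i>0}s_i\beta_i\ge s_j[x_j=0]$, as required. ∎

**Claim 2.** *If no queue is overfull and $x_j=0$, where $j\le m$, then $\prod_{i<j}\big(1-u_i^{(j)}\big)^{x_i}\ge1/2$.*

*Proof.* Downward induction from $j$, using $x_i\le T+\frac23x_{i+1}$, gives $x_i\le3T$ for all $i<j$. So the product is at least
$$1-3T\eta\sum_{i<j}B^{i-j}\ge1-\frac{3T\eta}{B-1}\ge\frac12,$$
by (8). ∎

We can now prove part 1 of the lemma. Services do not increase the linear part of $V$, and arrivals increase it at rate $b/w_1\le b$. So Claim 1 gives $\mathcal G_0V\le b$ in every state.

Suppose that $x$ is calm and $x_j=0$. Then $x_j=\dots=x_m=0$, so Claim 2 gives $g_j(x)\ge w_m/\eta\ge w_j/\eta$. By Claim 1, $\mathcal G_0g_j(x)\le-s_j$. Summing over $j$ proves part 1.

For part 2, let $k$ be the queue that gambles, and let $x':=x-e^{(k)}$. If $k=m$, we first consider an *idealized* gamble, in which $p_m$ is replaced by $0$. Put $g_0:=g_{m+1}:=0$.

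**Claim 3.** *The gamble at queue $k$, idealized if $k=m$, changes $\sum_jg_j$ in expectation by at most*
$$D:=2\eta\,g_k(x')-\frac\eta4\,g_{k-1}(x')-p\eta^2g_{k+1}(x').$$

*Proof.* The expected change of $g_j$ is $d_j\,g_j(x')$, where
$$d_j:=u_k^{(j)}-p_k\,u_{k+1}^{(j)}-(1-p_k)\,u_{k-1}^{(j)}.$$
For $k=m$ the middle term is absent. There are five cases.

- If $j\ge k+2$, the entries are proportional to the weights, so $d_j=0$.
- If $j=k+1$, only the extra $\eta^2$ remains, so $d_j=-p\eta^2$.
- If $j=k$, then $d_j\le\eta+\eta^2\le2\eta$.
- If $j=k-1$, then $d_j=-(1-p_k)(\eta/2+\eta^2)\le-\eta/4$.
- If $j\le k-2$, all entries equal $\eta/2$, so $d_j=0$. ∎

It remains to bound $D$ for each reason for which $\Theta$ gambles.

*Case 1: queue $k=m$ is overfull.* Then $x'_m\ge mT$, and by (8),
$$D\le2\eta\,g_m(x')\le4w_me^{-\eta mT}\le4(2r)^mr^{-10m}\le\frac{r^{-m}}{16T}=\frac b4.$$

*Case 2: queue $k<m$ is overfull.* Then $x'_k\ge T-1+\frac23x'_{k+1}$. Consider the ratios $(1-u_i^{(k)})/(1-u_i^{(k+1)})$. They are at most $1$ for $i<k$, and equal to $1$ for $i>k+1$. For $i=k$ and $i=k+1$ they are bounded by (9). Hence
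$$\frac{g_k(x')}{g_{k+1}(x')}\le16\,e^{-0.9\eta x'_k+0.6\eta x'_{k+1}}\le16\,e^{-0.9\eta(T-1)}\le32r^{-9}\le\frac{p\eta}2.$$
Thus $D\le0$.

*Case 3: no queue is overfull, and $x_{k-1}=0<x_k$.* For $i\ge k$ we have $u_i^{(k-1)}\le u_i^{(k)}$. So by Claim 2,
$$\frac{g_{k-1}(x')}{g_k(x')}\ge16\prod_{i<k-1}\big(1-u_i^{(k-1)}\big)^{x_i}\ge8.$$
Thus $D\le0$.

Finally we add the linear part of $V$. If $k<m$, it changes in expectation by $b(2p-1)\le-b/2$, and $D\le0$. If $k=m$, the idealized gamble changes it by $-b$, and $D\le b/4$. The true expected change of $V$ differs from the idealized one by at most $2Jp_m\le2Jw_m/M\le b/4$. In both cases the expected change of $V$ is at most $-b/2$. ∎

### A.4 Proof of Lemma 10

*The first $m$ queues.* Let $\widetilde V:=V+2J^2/b$. Then $J^2\le\frac b2\widetilde V$ and $\widetilde V\ge bN$. A move that changes $V$ by $\Delta$ changes $\widetilde V^2$ by at most $2\widetilde V\Delta+J^2$. The arrivals and services that affect $V$ have total rate at most $2$. By Lemma 9,
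$$\mathcal G_0(\widetilde V^2)\le2b\widetilde V+2J^2\le3b\widetilde V,$$
and a gamble chosen by $\Theta$ changes $\widetilde V^2$ in expectation by at most $-b\widetilde V+J^2\le-\frac b2\widetilde V$.

By (6), the function $3b\widetilde V$ is bounded on calm states by a constant $C_1$ that is independent of $\Gamma$ and $M$. So for $\Gamma>6$,
$$\mathcal G(\widetilde V^2)\le C_1-(\Gamma/2-3)\,b^2\,N\cdot[x\text{ is not calm}].$$
Fix $\Gamma\ge2/b$ such that $(\Gamma/2-3)b^2\ge C_1$. By (2), the average of $N\cdot[x\text{ is not calm}]$ is at most $1$. With (6) we get $\operatorname{avg}_\Theta(N)\le6mT+1$, for every $M\ge8Jw_m/b$.

*The last queue.* In what follows, the constants $C_2,C_3,C_4$ may depend on $n$, $r$ and $\Gamma$, but not on $M$. Write
$$H:=W+V=Mx_n+Y.$$
The function $Y$ depends only on $x_1,\dots,x_m$. It satisfies $0\le Y\le C_2(1+N)$ and changes by at most $C_2$ in one move. The function $U:=H^2-M^2x_n$ is nonnegative, because $H^2\ge M^2x_n^2\ge M^2x_n$. Writing $\Delta$ for the change in a move, we have
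$$\mathcal GU=2H\,\mathcal GH+\sum_{\text{moves}}\text{rate}\cdot\big((\Delta H)^2-M^2\Delta x_n\big).$$
The moves contribute to the sum as follows.

- A service at queue $n$ has rate at most $s_n/M$, and its bracket equals $2M^2$.
- A move into queue $n$ has rate at most $\Gamma w_m/M$, and its bracket is at most $2MC_2+C_2^2$.
- The remaining moves have total rate at most $\Gamma+2$, and their brackets are at most $C_2^2$.

So the sum is at most $2Ms_n+C_3$. By (7), we have $2H\,\mathcal GH\le-\varepsilon Mx_n+2s_nY$. Therefore
$$\mathcal GU\le-\varepsilon Mx_n+2Ms_n+C_4(1+N),$$
and (2) gives
$$\operatorname{avg}_\Theta(x_n)\le\frac{2s_n}\varepsilon+\frac{C_4(6mT+2)}{\varepsilon M}.$$
The first term equals $2T+2$, and the second is at most $1$ once $M$ is large enough. ∎
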